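\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\cX{\mathcal{X}}
\def\cS{\mathcal{S}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\bH{\bar{H}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Decentralized coordination and the many-user feedback capacity of the discrete additive MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ agents who convey private messages over an additive multiple access channel (MAC) with noiseless feedback. The inputs lie in a fixed finite set that generates $\Z^d$. For every fixed noise law of finite variance, we show that the sum capacity of $K$ users with feedback equals that of $K\ln K$ users without feedback, up to a term that vanishes as $K\to\infty$. For the binary adder channel it is $\frac12\ln(\frac{\pi e}{2}K\ln K)+o(1)$ nats.

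More generally, as the total rate grows, we locate the boundary of the capacity region to within $o(1)$ nats for balanced rate vectors. These consist of boundedly many classes of users, of arbitrary sizes, with comparable rates inside each class and comparable totals across classes. The boundary is given by the inequalities $\sum_{i\in\cS}R_i\le d\ln\sum_{i\in\cS}\sqrt{R_i}+\text{const}$, with an explicit constant. The noise may vary with $K$, provided that its entropy stays within a constant of the maximum allowed by its second moment. The converse is a dependence balance argument. The matching scheme turns the dependence created by the channel into links from leaders to small cliques of users, and uses these links to bias the inputs in a common direction.
\end{abstract}

\section{Introduction}

Transmission over a multiple access channel (MAC) with feedback is a decentralized sequential active hypothesis testing (DSAHT) problem. Each transmitter knows one coordinate of the hypothesis and chooses its inputs in view of a public history. Anastasopoulos and Pradhan~\cite{AnPr20} developed this viewpoint for two users. They expressed the multi-letter capacity formula of~\cite{Kr98} as the average reward of a system whose state consists of posterior beliefs, and a dynamic program was later given in~\cite{Va22}. The state space grows with the message sets, so these formulations do not say how much the agents gain from feedback, or how they should use it.

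For two users, feedback can increase capacity~\cite{GaWo75}. The Cover--Leung scheme~\cite{CoLe81} is optimal for a class that contains the binary adder channel~\cite{Wi82}, but not in general~\cite{VePr11}. For Gaussian channels with average power constraints, linear schemes attain the two-user region~\cite{Oz84} and the symmetric $K$-user sum capacity~\cite{Kr02,SuGaKr20}, whose many-user limit is studied in~\cite{Kr21}. These schemes amplify real-valued estimation errors, which a fixed finite alphabet does not permit. The basic discrete many-user models are the adder channel~\cite{ChWe79} and the channel that reveals the histogram of the inputs~\cite{ChWo81}. We know of no earlier result that determines their feedback capacity to within $o(1)$ as the number of users grows.

In the first part of this paper we give such a result for every additive MAC with a fixed finite lattice alphabet and a fixed noise law of finite variance, and we prove its converse. The result also covers unequal rates. For the binary adder channel it says that, for balanced rate vectors of large total rate, the capacity region is described to within $o(1)$ by
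\begin{equation}\label{eq:adder}
\sum_{i\in\cS}R_i\le \ln\Big(\sqrt{\pi e}\,\sum_{i\in\cS}\sqrt{R_i}\Big).
\end{equation}
The converse rests on the dependence balance idea of Hekstra and Willems~\cite{HeWi89}, which was applied to $K$ users in~\cite{KrGa06}.

In the second part we construct the matching scheme, which is the main contribution. It is not enough to let every user decode all the others, as in~\cite{CoLe81}. Any $K-1$ rates would then obey the no-feedback bound, and the gain would vanish with $K$. Instead, a lower layer reveals only the sums of the inputs in small groups. Each member of a group can then decode a word sent by the group's leader, although the receiver need not be able to. In the next block these words select codewords that are weakly correlated with one common signal. The scheme uses several known tools: random weighing designs~\cite{ErRe63}, computation over a MAC~\cite{NaGa07}, channel simulation by rejection sampling~\cite{HJMR10}, and the distribution of correlated codewords to relays, as in diamond networks~\cite{SaKr16}. What is new is a way of combining them that wastes a vanishing fraction of the dependence produced by the channel. All results are asymptotic, and they do not give the capacity at a fixed $K$ or at bounded total rate.

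Throughout, logarithms are natural, $Z_{1:t}=(Z_1,\ldots,Z_t)$, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. We write $x\asymp y$ if the ratio $x/y$ is bounded above and below by positive constants.

\section{Channel Model}

Fix a finite set $\cX\subset\Z^d$ that contains $0$ and generates the group $\Z^d$. The output at time $t$ is
\begin{equation}
Z_t=X^1_t+\cdots+X^K_t+N_t,\qquad X^i_t\in\cX,
\end{equation}
where the $N_t$ are independent copies of a random vector $N\in\mathbb{R}^d$ with finite second moment. The messages $W^i$ are independent and uniform on $\{1,\ldots,M^i\}$, and $X^i_t=f^i_t(W^i,Z_{1:t-1})$. The receiver estimates all messages from $Z_{1:n}$.

A vector $(R_1,\ldots,R_K)$ is \emph{achievable} if there are codes with $\frac1n\ln M^i\to R_i$ and vanishing average error probability. Common randomness does not enlarge this set, since it can be fixed at its best value. We denote the sum capacities with and without feedback by $C_{FB}(K)$ and $C_0(K)$.

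For a random vector $V$ put $\bH(V)=H(\lfloor V\rfloor\mid V-\lfloor V\rfloor)$, which is the usual entropy if $V$ is integer valued. The fractional part of the output depends only on the noise. Hence, for a bounded integer vector $S$ independent of $N$,
\begin{equation}\label{eq:Hbar}
I(S;S+N)=\bH(S+N)-\bH(N),\qquad \bH(S+N)\ge H(S).
\end{equation}
Let $\tilde V$ be $\lfloor V\rfloor$ plus an independent uniform point of $[0,1)^d$. Then $|\tilde V-V|\le\sqrt d$, and the differential entropy of $\tilde V$ equals $H(\lfloor V\rfloor)$. In particular,
\begin{equation}\label{eq:maxent}
\bH(V)\le H(\lfloor V\rfloor)\le\tfrac12\ln\det(2\pi e\Cov\tilde V).
\end{equation}

The channel enters our results through the quantities
\begin{subequations}
\begin{align}
h&=\bH(N), & \nu^2&=1+\E|N|^2,\\
\Delta&=\max_p\det\Cov_p(X), & c&=\frac d2\ln\frac{4\pi e}{d}+\frac12\ln\Delta,
\end{align}
\end{subequations}
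where $p$ ranges over the distributions on $\cX$. The noise is \emph{$L$-regular} if $h\ge d\ln\nu-L$. Every fixed noise law is $L$-regular for some $L$. White Gaussian noise of any variance is $L$-regular with $L$ depending only on $d$, because $\bH(N)$ is nonnegative and at least the differential entropy of $N$.

\section{The feedback capacity region at high rates}

\subsection{Two standard facts}

\begin{fact}[Random coding for the MAC, see {\cite[Ch.~4]{ElKi11}}]\label{f:mac}
Consider a memoryless MAC whose inputs are conditionally independent given a variable $Q$ known to all terminals. Draw the codewords independently according to the input laws. Suppose that every nonempty set $\cS$ of senders with positive rates has total rate less than $I(X^{\cS};Z|X^{\cS^c},Q)<\infty$. Then, for every choice of messages, the error probability averaged over the codebooks tends to zero.
\end{fact}

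The closure of this rate region is convex and contains the corner points given by the chain rule. Averaging corner points gives a point of total rate $I(X;Z|Q)$ at which senders that are exchanged by a symmetry have equal rates.

\begin{fact}[Local limit theorem, {\cite[Sec.~22]{BhRa76}}]\label{f:llt}
Let $S_n$ be a sum of $n$ independent vectors with a common law of support $\cX$, mean $\mu$ and covariance $\Sigma$. Then $n^{d/2}\P(S_n=y)$ differs from the $\mathcal N(0,\Sigma)$ density at $(y-n\mu)/\sqrt n$ by $o(1)$, uniformly in $y\in\Z^d$.
\end{fact}

It follows that
\begin{equation}\label{eq:llt}
\max_y\P(S_n=y)=O(n^{-d/2}),\qquad H(S_n)\ge\tfrac12\ln\det(2\pi e\,n\Sigma)-o(1).
\end{equation}
The second bound is Fatou's lemma applied to $-\ln(n^{d/2}\P(S_n=y))$ evaluated at $y=S_n$.

\subsection{Main result}

For a rate vector and a set $\cS$ of users, define
\begin{equation}
R(\cS)=\sum_{i\in\cS}R_i,\qquad a(\cS)=\sum_{i\in\cS}\sqrt{R_i},\qquad F(\cS)=d\ln a(\cS)+c-h .
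\end{equation}
The vector is \emph{$L$-balanced} if the users are partitioned into classes so that rates in the same class differ by a factor of at most $L$, and each class carries at least a fraction $1/L$ of the total rate. There is no restriction on the sizes of the classes.

\begin{theorem}\label{th:main}
Fix $\cX$, $L\ge1$ and $\epsilon\in(0,1)$. There is $R_0$ such that the following hold for every $K$ and every $L$-regular noise.
\begin{enumerate}
\item[(a)] Every achievable vector satisfies $R(\cS)\le F(\cS)+\epsilon$ for all sets $\cS$ with $R(\cS)\ge R_0$.
\item[(b)] An $L$-balanced vector of total rate at least $R_0$ is achievable if $R(\cS)\le F(\cS)-\epsilon$ for every nonempty union $\cS$ of its classes.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:sum}
Let $L$ be fixed, let the noise be $L$-regular, and let $K/\nu^2\to\infty$. Then
\begin{equation}\label{eq:gain}
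C_{FB}(K)=C_0(K)+\frac d2\ln\frac{2C_0(K)}{d}+o(1).
\end{equation}
In particular, for a fixed noise law and $K\to\infty$,
\begin{equation}\label{eq:sum}
C_{FB}(K)=\frac d2\ln(2\pi eK\ln K)+\frac12\ln\Delta-h+o(1)=C_0(\lceil K\ln K\rceil)+o(1).
\end{equation}
\end{corollary}
\begin{IEEEproof}
We first note that
\begin{equation}\label{eq:C0}
C_0(K)=\frac d2\ln(2\pi eK)+\frac12\ln\Delta-h+o(1).
\end{equation}
The upper bound follows from~\eqref{eq:maxent}, since an average of covariance matrices is dominated by the covariance of the mixture. The lower bound follows from~\eqref{eq:Hbar} and~\eqref{eq:llt}, using a full-support law that nearly attains $\Delta$. Also $h\le d\ln\nu+O(1)$ by~\eqref{eq:maxent}, so $C_0(K)\to\infty$.

For the set of all users with total rate $R$ we have $a\le\sqrt{KR}$, with equality for equal rates. Theorem~\ref{th:main} therefore shows that $R=C_{FB}(K)$ satisfies $R=C_0(K)+\frac d2\ln(2R/d)+o(1)$. This forces $R/C_0(K)\to1$ and gives~\eqref{eq:gain}. Substituting~\eqref{eq:C0} gives~\eqref{eq:sum}.
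\end{IEEEproof}

The binary adder channel has $d=1$, $\Delta=1/4$ and $h=0$, which gives~\eqref{eq:adder}. The histogram channel on $q$ symbols has $d=q-1$, $\Delta=q^{-q}$ and $h=0$. The theorem also applies to pulse amplitude modulation with a fixed constellation in Gaussian noise.

\section{The outer bound}

We prove Theorem~\ref{th:main}(a). Of the common belief on the messages, the argument uses only the marginals. A large output variance forces these marginals to move, and the total movement of each is limited by the rate of its user.

Users of rate zero may be removed from $\cS$. Suppose that $R(\cS)>F(\cS)+\epsilon$, and define $a>a(\cS)$ by
\begin{equation}\label{eq:defa}
R(\cS)=d\ln a+c-h+\epsilon .
\end{equation}
By regularity, $a$ is at least a constant times $\nu e^{R(\cS)/d}$.

Take a code of length $n$. Let $t$ be uniform on $\{1,\ldots,n\}$, put $Q=(t,Z_{1:t-1},W^{\cS^c})$, and drop the index $t$ from $X^i_t$, $Z_t$ and $N_t$. Fano's inequality and the chain rule give
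\begin{subequations}
\begin{align}
R(\cS)+h&\le H(\lfloor Z\rfloor\,|\,Q)+o_n(1),\label{eq:fano}\\
I(X^i;Z|Q)&\le\tfrac1n I(W^i;Z_{1:n}|W^{\cS^c})\le R_i+o_n(1),\qquad i\in\cS,\label{eq:db}
\end{align}
\end{subequations}
where $o_n(1)$ vanishes as $n\to\infty$. Let $D_i$ be the relative entropy of the law of $X^i$ given $(Q,Z)$ with respect to its law given $Q$, so that $\E D_i=I(X^i;Z|Q)$. Put
\begin{equation}
e_i=\E[X^i|Q,Z]-\E[X^i|Q],\qquad \Sigma_i=\Cov(X^i|Q).
\end{equation}

Fix $\eta>0$ and $r>0$. The third derivatives of the log-moment generating function of a law on $\cX$ are uniformly bounded. So there is $\xi_0>0$, depending only on $\eta$ and $\cX$, for which the variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
D_i\ge\xi^{\top}e_i-\tfrac12\xi^{\top}(\Sigma_i+\eta I)\xi,\qquad|\xi|\le\xi_0 .
\end{equation}
Define
\begin{equation}
w_i=\frac{d}{2a\sqrt{R_i}},\qquad
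\Gamma=\frac{2a^2}{d}\Big(\eta I+\sum_{i\in\cS}\frac{\sqrt{R_i}}{a(\cS)}\Sigma_i\Big),
\end{equation}
and note that $\sum_{i\in\cS} w_i^{-1}(\Sigma_i+\eta I)\preceq\Gamma$ and $\sum_{i\in\cS}w_iR_i\le d/2$.

Call a user \emph{light} if $R_i\le d\eta\xi_0^2/(2r^2)$, and let $e$ be the sum of the $e_i$ over the light users in $\cS$. If $\lambda^\top\Gamma\lambda\le r^2$, then $|\lambda|/w_i\le r\sqrt{2R_i/(d\eta)}\le\xi_0$ for every light user. Apply~\eqref{eq:dv} with $\xi=\lambda/w_i$, multiply by $w_i$, sum over the light users, and maximize over these $\lambda$. This gives
\begin{equation}
\sum_{i\in\cS}w_iD_i\ge\psi(|\Gamma^{-1/2}e|),\qquad
\psi(u)=\begin{cases}u^2/2,&u\le r,\\ ru-r^2/2,&u>r.\end{cases}
\end{equation}
By~\eqref{eq:db} we obtain $\E\,\psi(|\Gamma^{-1/2}e|)\le d/2+o_n(1)$.

Since the channel is additive,
\begin{equation}
Z-\E[Z|Q]=\sum_{i\in\cS}e_i+\E[N|Q,Z]-\E N .
\end{equation}
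Only $O(R(\cS))$ users in $\cS$ are not light, and each $e_i$ is bounded. Hence $\tilde Z-\E[Z|Q]$ differs from $e$ by a vector of expected norm $O(R(\cS)+\nu)$. The function $\psi$ is $r$-Lipschitz and $\Gamma\succeq(2a^2\eta/d)I$, so
\begin{equation}
\E\,\psi\big(|\Gamma^{-1/2}(\tilde Z-\E[Z|Q])|\big)\le\frac d2+C\,\frac{R(\cS)+\nu}{a}+o_n(1),
\end{equation}
where $C$ depends only on $\cX$, $\eta$ and $r$.

We now bound the differential entropy of $\tilde Z$ given $Q$ by its cross entropy with the density proportional to $\exp(-\psi(|\Gamma^{-1/2}(z-\E[Z|Q])|))$. Using~\eqref{eq:fano} and letting $n\to\infty$, we get
\begin{align}
R(\cS)+h\le{}&\frac d2+\frac d2\ln\frac{2a^2}{d}+\frac12\ln\max_p\det(\Cov_p(X)+\eta I)\nonumber\\
&+\ln\int_{\mathbb{R}^d}e^{-\psi(|u|)}du+C\,\frac{R(\cS)+\nu}{a}.
\end{align}
The integral tends to $(2\pi)^{d/2}$ as $r\to\infty$. We may therefore fix $\eta$ and $r$, depending only on $\cX$ and $\epsilon$, so that the first four terms sum to at most $d\ln a+c+\epsilon/2$. The last term is $O((R(\cS)+1)e^{-R(\cS)/d})$. For large $R(\cS)$ this contradicts~\eqref{eq:defa}, and part (a) is proved.

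\section{The coding scheme}

We first treat users with comparable rates. The second conclusion of the following lemma will allow such codes to be superimposed.

\begin{lemma}\label{lm:tier}
There is $L_0$, depending only on $\cX$, such that for all $L,\Lambda\ge1$ and $\epsilon\in(0,1)$ there is $R_0$ with the following property. Let the noise be $L$-regular, let the rates be within a factor $\Lambda$ of each other, and suppose that $R=\sum_iR_i$ and $a=\sum_i\sqrt{R_i}$ satisfy
\begin{equation}\label{eq:hyp}
R_0\le R\le d\ln a+c-h-\epsilon .
\end{equation}
Then there are codes with common randomness, of all large lengths, with these rates and vanishing error probability. Moreover, for each time $t$ there is a bounded integer offset $\mu_t$, determined by the common randomness, such that $Z_t-\mu_t$ is $L_0$-regular and $\bH(Z_t-\mu_t)\le R+h+\epsilon$. Here the law of $Z_t-\mu_t$ is averaged over the common randomness.
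\end{lemma}

The proof occupies Sections~\ref{sec:par}--\ref{sec:bm}.

\subsection{Parameters}\label{sec:par}

Let $H_l$ be the entropy of a sum of $l$ fair bits. The increment $H_{l+1}-H_l$ is the mutual information between a sum of $l+1$ bits and one of them. It is nonincreasing by data processing, and the $\chi^2$ bound shows that it is at most $1/(l+1)$. Since $H_0=0$ and $H_2<2H_1$, the ratio $H_l/l$ is strictly decreasing. Also $H_l\to\infty$.

We fix constants in the following order.
\begin{enumerate}
\item A law $p$ with support $\cX$, mean $\mu$ and covariance $\Sigma$, where $\det\Sigma\ge e^{-\epsilon/2}\Delta$.
\item A number $\eta\in(0,\epsilon/4)$, sufficiently small in terms of $\epsilon$, $d$ and $\Lambda$. Put $q=\lceil1/\eta\rceil$.
\item A bounded random vector $\Theta\in\mathbb{R}^d$ with mean zero, covariance $I$, and differential entropy at least $\frac d2\ln(2\pi e)-\eta$.
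\item An integer $m\ge2$ with $H_m-1\ge(1-\eta)H_{m+1}$. Put $\delta=\eta/(4q\Lambda m)$.
\end{enumerate}
Below, asymptotic notation refers to $R\to\infty$, uniformly over the instances allowed by the lemma. The constants in terms written $O(\eta)$ depend only on $\Lambda$. The code length tends to infinity last, with the instance fixed.

Define the target amplitude $\alpha$ by
\begin{equation}\label{eq:alpha}
\tfrac12\ln\det(2\pi e\,\alpha^2\Sigma)=R+h+\epsilon/2 .
\end{equation}
By~\eqref{eq:hyp}, $d\alpha^2/(2a^2)\le e^{-\epsilon/(2d)}$. Let $k=mJ$ be the largest multiple of $m$ for which
\begin{equation}\label{eq:phi}
\phi:=\frac kK\le e^{\epsilon/(4d)}\,\frac{d\alpha^2}{2a^2}.
\end{equation}
Then $\phi\le e^{-\epsilon/(4d)}$. Since $KR/\Lambda\le a^2\le KR$ and the noise is regular,
\begin{equation}\label{eq:k}
k\asymp\alpha^2/R,\qquad \nu^2/k=O(Re^{-2R/d}).
\end{equation}
In particular, \eqref{eq:phi} is an equality up to a factor $1-o(1)$. Finally, put
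\begin{equation}\label{eq:GT}
G=\lfloor k/R\rfloor,\qquad T=\lceil(1+\delta)GH_{m+1}/R\rceil .
\end{equation}
Both tend to infinity, and $G=o(J)$. We code over \emph{supersymbols} of $T$ channel uses.

\subsection{The lower layer}

The lower layer consists of $G$ groups, each with one \emph{leader} and $m$ \emph{followers}. In a supersymbol, the members of group $\gamma$ hold independent fair bits $B_{\gamma,0},\ldots,B_{\gamma,m}$, where index $0$ is the leader. Let $S_\gamma$ be their sum. Let $A=(A_{t,\gamma})$ be a public array of independent uniform elements of $\cX$, drawn afresh for each supersymbol. At time $t$, member $l$ sends $B_{\gamma,l}A_{t,\gamma}\in\cX$. The sum of this layer and the noise is
\begin{equation}
Y_t=\sum_{\gamma=1}^GS_\gamma A_{t,\gamma}+N_t,\qquad t=1,\ldots,T .
\end{equation}
We write $Y=Y_{1:T}$ and $S=(S_1,\ldots,S_G)$.

\begin{lemma}\label{lm:sums}
$H(S_\gamma|Y,A)=o(1)$ for every $\gamma$.
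\end{lemma}
\begin{IEEEproof}
With probability $1-o(1)$, $S$ lies in a typical set of size at most $e^{(1+\delta/2)GH_{m+1}}$. By Markov's inequality, with probability $1-o(1)$ the vector $\lfloor N_{1:T}\rfloor$ lies in
$\cB=\{y\in\Z^{dT}:|y|^2\le RT\nu^2\}$.
A volume estimate gives $|\cB|\le(O(R\nu^2))^{dT/2}$. Estimate $S$ by any typical $s$ for which $(\lfloor Y_t\rfloor-\sum_\gamma s_\gamma A_{t,\gamma})_{t\le T}$ lies in $\cB$.

Fix $S$, the noise, and a vector $s$ that differs from $S$ in at least $G/R$ places. Some nonzero value occurs at least $G/(2(m+1)R)$ times in $S-s$. By~\eqref{eq:llt}, the sum $\sum_\gamma(S_\gamma-s_\gamma)A_{t,\gamma}$ takes any given value with probability $O((R/G)^{d/2})$, independently over $t$. By~\eqref{eq:k} and~\eqref{eq:GT}, $s$ passes the test with probability at most
\begin{equation}
\big(O(R^2\nu^2/G)\big)^{dT/2}\le e^{-(1-o(1))TR}\le e^{-(1+\delta-o(1))GH_{m+1}} .
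\end{equation}
A union bound over the typical set shows that the expected fraction of wrong coordinates is $o(1)$. The claim follows from Fano's inequality and the symmetry between groups.
\end{IEEEproof}

Let $r_{\rm l}$ be the mutual information between the leaders' bits and $Y$, given $A$. Let $r_{\rm f}$ be that between the followers' bits and $Y$, given $A$ and the leaders' bits. Data processing and Lemma~\ref{lm:sums} give
\begin{subequations}\label{eq:lower}
\begin{gather}
r_{\rm l}\le G(H_{m+1}-H_m)\le\frac{G}{m+1},\qquad r_{\rm f}\le GH_m,\\
r_{\rm l}+r_{\rm f}=I(S;Y|A)=G(H_{m+1}-o(1)).
\end{gather}
\end{subequations}
Thus $r_{\rm f}=G(H_m-o(1))$, and $R_{\rm f}:=r_{\rm f}/T$ satisfies
\begin{equation}\label{eq:Rf}
(1-2\eta-o(1))R\le R_{\rm f}\le R .
\end{equation}

Per supersymbol, each follower sends new information at rate $r_{\rm f}/(mG)$, and each leader at rate $r_{\rm l}/G$. In addition, the leader's codeword is indexed by a \emph{link word} of rate
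\begin{equation}
\chi=(H_m-1)/m .
\end{equation}

\begin{lemma}\label{lm:link}
For large $R$, a follower who knows the sequence of outputs $Y$ and its own codeword can reliably decode its leader's link word.
\end{lemma}
\begin{IEEEproof}
The follower treats the other groups as noise and decodes the $m$ other members of its group. For any $l$ of them, the mutual information in Fact~\ref{f:mac} is at least $H_l-H(S_\gamma|Y,A)=H_l-o(1)$. If they include the leader, their total rate is at most
\begin{equation}
\frac{lH_m}{m}-\frac1m+\frac1{m+1}\le H_l-\frac{1}{m(m+1)} .
\end{equation}
Otherwise $l<m$, and their total rate is at most $lH_m/m<H_l$. Both margins depend only on $m$.
\end{IEEEproof}

\subsection{Assignment of users to roles}\label{sec:roles}

We will select $k$ users to form $J$ \emph{cliques} of size $m$, and $2G$ other users to form a \emph{pool}. Half of the pool are the leaders, and the other half are \emph{dither} users. All remaining users send $0$. Define
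\begin{equation}
R_{\rm p}=R-R_{\rm f}+\epsilon/4,\qquad y_i=(R_i-R_{\rm p}/K)/\phi .
\end{equation}
By~\eqref{eq:Rf}, $0<R_{\rm p}\le3\eta R$ for large $R$. Hence $(1-3\Lambda\eta)R_i\le\phi y_i\le R_i$, and for small $\eta$,
\begin{equation}\label{eq:y}
\frac{R}{2\Lambda k}\le y_i\le\frac{\Lambda R}{k}.
\end{equation}

Order the users by decreasing rate. With $u$ uniform on $[0,1)$, select user $i$ if $\lfloor\phi i+u\rfloor>\lfloor\phi(i-1)+u\rfloor$. This is systematic sampling. It selects exactly $k$ users, each with probability $\phi$. Summation by parts shows that, for any decreasing nonnegative sequence $(x_i)$, the sum over the selected users differs from $\phi\sum_ix_i$ by at most $x_1$. Consecutive runs of $m$ selected users form the cliques. The roles in the pool are filled uniformly at random from the unselected users.

We time-share over these finitely many configurations according to their probabilities. Since $\phi y_i+R_{\rm p}/K=R_i$, it suffices to show that in each configuration every selected user can send at rate $y_i$, while the pool sends at total rate $R_{\rm p}$.

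Fix a configuration, and let $\bar y_j$ be the largest $y_i$ in clique $j$. Since the users are ordered,
\begin{equation}
m\sum_j\bar y_j\le\phi\sum_{i=1}^Ky_i+(m+1)y_1=R_{\rm f}-\epsilon/4+o(1)<R_{\rm f}.
\end{equation}
The weights $b_j=\bar y_j/\sum_{j'}\bar y_{j'}$ therefore satisfy
\begin{equation}\label{eq:b}
b_j>m\bar y_j/R_{\rm f}\ge m\bar y_j/R,
\end{equation}
and $Gb_j=o(1)$ by~\eqref{eq:y}.

An \emph{assignment} is drawn as follows. Choose $G$ cliques by systematic sampling with inclusion probabilities $Gb_j$, and match them uniformly at random with the leaders. Their members are the followers of the lower layer. The other $J'=J-G$ cliques are \emph{active}. Independently, choose one leader uniformly at random to be the \emph{coordinator}.

A given leader is matched with clique $j$ with probability $b_j$. Averaged over assignments, a member of clique $j$ sends new information at rate $R_{\rm f}b_j/m>\bar y_j$ per channel use, as required.

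\subsection{The upper layer}

Fix an assignment. Split the active cliques, in their order, into $q$ batches whose sizes differ by at most one. Let $y^-_j$ be the smallest value of $\bar y$ in the batch of $j$. Replacing $\bar y_j$ by $y_j^-$ lowers $\sum_j\sqrt{\bar y_j}$ by at most $\lceil J'/q\rceil\sqrt{y_1}$. Together with~\eqref{eq:y} and $G=o(J)$, this gives
\begin{equation}
m\sum_{j\text{ active}}\sqrt{y_j^-}\ge(1-O(\eta)-o(1))\,\phi\sum_{i=1}^K\sqrt{y_i}\ge(1-O(\eta)-o(1))\sqrt\phi\,a .
\end{equation}
Choose $\rho_j$ proportional to $\sqrt{y^-_j}$, with $m\sum_{j\text{ active}}\rho_j=\alpha$. By the choice of $\phi$ in~\eqref{eq:phi}, for small $\eta$ and large $R$,
\begin{equation}\label{eq:rho}
\frac d2\rho_j^2\le(1+O(\eta)+o(1))\,e^{-\epsilon/(4d)}\,y^-_j\le(1-4\eta)\bar y_j .
\end{equation}
In particular, $\max_j\rho_j=o(1)$.

At each time, draw an independent copy of $\Theta$. Given $\Theta=\theta$, all members of an active clique $j$ send one symbol $U_j$, drawn independently over $j$ from
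\begin{equation}
p_j(x|\theta)=p(x)\big(1+\rho_j\,\theta^\top\Sigma^{-1/2}(x-\mu)\big).
\end{equation}
The marginal law of $U_j$ is $p$, and $\E[U_j|\Theta]=\mu+\rho_j\Sigma^{1/2}\Theta$. A second-order expansion gives
\begin{equation}\label{eq:Ij}
I(\Theta;U_j)=(1+o(1))\,d\rho_j^2/2 .
\end{equation}
The dither users send independent uniform symbols, with sum $D$. The upper layer is $V=m\sum_jU_j+D$, and the channel output is $Z_t=V_t+Y_t$.

\begin{lemma}\label{lm:entropy}
$H(V)\ge R+h+\epsilon/2-\eta-o(1)$.
\end{lemma}
\begin{IEEEproof}
We bound the two terms of $H(V)=I(\Theta;V)+H(V|\Theta)$. We have $\E[V|\Theta]=\E V+\alpha\Sigma^{1/2}\Theta$ and $\E\Cov(V|\Theta)\preceq(1+o(1))m^2J'\Sigma$. So the estimate $\alpha^{-1}\Sigma^{-1/2}(V-\E V)$ of $\Theta$ has error covariance at most $(1+o(1))m^2J'\alpha^{-2}I$. The Gaussian bound on differential entropy gives
\begin{equation}
I(\Theta;V)\ge d\ln\alpha-\frac d2\ln(m^2J')-\eta-o(1).
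\end{equation}

Since $V\equiv D\pmod m$,
\begin{equation}
H(V|\Theta)\ge H(D\bmod m)+H\Big(\sum_jU_j\,\Big|\,\Theta\Big).
\end{equation}
The first term is $d\ln m-o(1)$, because $G\to\infty$ and $\cX$ contains $0$ and generates $\Z^d$. For the second, note that $p_j(\cdot|\theta)\ge(1-\zeta)p$ for some $\zeta=o(1)$. The sum therefore contains a binomial number, with parameters $J'$ and $1-\zeta$, of independent summands with law $p$. Condition on which summands these are and on the values of the others. Then~\eqref{eq:llt} bounds the second term from below by $\frac12\ln\det(2\pi eJ'\Sigma)-o(1)$. Adding the bounds and using~\eqref{eq:alpha} completes the proof.
\end{IEEEproof}

Write $U=(U_j)_{j\text{ active}}$, and let bold letters denote supersymbols. Define
\begin{equation}
r_{\rm c}=I(\boldsymbol\Theta;\mathbf Z|A),\qquad r_{\rm s}=I(\mathbf U;\mathbf Z|\boldsymbol\Theta,A),\qquad r_{\rm d}=I(\mathbf D;\mathbf Z|\boldsymbol\Theta,\mathbf U,A).
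\end{equation}
The coordinator will send at rate $r_{\rm c}+r_{\rm s}$, and the dither users at total rate $r_{\rm d}$. By the chain rule and~\eqref{eq:Hbar},
\begin{equation}
r_{\rm c}+r_{\rm s}+r_{\rm d}+r_{\rm l}+r_{\rm f}=\bH(\mathbf Z|A)-Th\ge T(H(V)-h).
\end{equation}
All of this except $r_{\rm f}$ belongs to the pool. By Lemma~\ref{lm:entropy} and $\eta<\epsilon/4$, the pool's rate per channel use exceeds $R_{\rm p}$, as required.

Next we bound $r_{\rm s}$. Given $\boldsymbol\Theta$ and $A$, each output has covariance $O(k)$. By~\eqref{eq:maxent}, \eqref{eq:alpha} and~\eqref{eq:k}, for large $R$,
$\bH(\mathbf Z|\boldsymbol\Theta,A)\le T(\frac d2\ln k+O(1))\le T(R+h)$. Using~\eqref{eq:GT} and~\eqref{eq:lower}, we get
\begin{equation}
r_{\rm s}\le\bH(\mathbf Z|\boldsymbol\Theta,A)-Th-r_{\rm l}-r_{\rm f}\le(\delta+o(1))TR .
\end{equation}
Cliques in the same batch are exchangeable. By the remark after Fact~\ref{f:mac}, we can split $r_{\rm s}$ into rates $r_{{\rm s},j}$ that lie in the closed MAC region given $(\boldsymbol\Theta,A)$ and are constant on batches. By~\eqref{eq:y} and the choice of $\delta$,
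\begin{equation}\label{eq:rsj}
r_{{\rm s},j}\le2qr_{\rm s}/J\le(\eta+o(1))T\bar y_j .
\end{equation}

Put $I_j=TI(\Theta;U_j)$. The coordinator will have to deliver $I_j+r_{{\rm s},j}$ nats per supersymbol to clique $j$. The following lemma says that the links can carry this amount.

\begin{lemma}\label{lm:balance}
For large $R$, every assignment and every active clique $j$ satisfy $I_j+r_{{\rm s},j}<Gb_j\chi$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:rho}, \eqref{eq:Ij} and~\eqref{eq:rsj}, the left side is at most $(1-3\eta+o(1))T\bar y_j$. By~\eqref{eq:b}, \eqref{eq:GT} and the choice of $m$, the right side is at least $G(H_m-1)\bar y_j/R\ge(1-2\eta-o(1))T\bar y_j$.
\end{IEEEproof}

\subsection{The block Markov code}\label{sec:bm}

Now fix the instance and the configuration. Multiply all rates of new information by $1-\tau$, where $\tau>0$ is small enough to preserve the strict inequalities above. Transmission consists of a large fixed number of \emph{frames}. Each frame has $n$ supersymbols and is divided into one block per assignment, with lengths proportional to the probabilities of the assignments. All codebooks are part of the common randomness and are independent across blocks. The lower layer and the dither users employ random codebooks with the input laws specified above.

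\emph{Upper-layer codebooks.} Consider a block of $n'$ supersymbols. The coordinator's message consists of a part $v_0$ of rate $(1-\tau)r_{\rm c}$ and, for each active clique, a part $v_j$ of rate $(1-\tau)r_{{\rm s},j}$. For each $v_0$ draw a word $\theta(v_0)$ of independent copies of $\Theta$. For each pair $(j,v_j)$ draw a list of $\lceil e^{n'(I_j+2\tau)}\rceil$ candidate words with independent symbols of law $p$.

Given $\theta=\theta(v_0)$, let $\ell(u)=p_j(u|\theta)/p(u)$ be the likelihood ratio of a candidate $u$. Using public coins, accept $u$ with probability $e^{-n'(I_j+\tau)}\ell(u)$ if this number is at most one, and reject it otherwise. The first accepted candidate has the law $p_j(\cdot|\theta)$ conditioned on $\ell\le e^{n'(I_j+\tau)}$. By the law of large numbers, the probability of this condition, averaged over $\theta$, tends to one. Hence the probability that some candidate is accepted also tends to one.

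By maximal coupling we can therefore define words $u_j(v_0,v_j)$ with two properties. Given $\theta(v_0)$, they are independent over $(j,v_j)$ and have exactly the laws $p_j(\cdot|\theta(v_0))$. Each equals the first accepted candidate of its list with probability tending to one. A clique can thus send the right word without knowing $v_0$. It needs only $v_j$ and the position of that candidate, which we call its \emph{instruction}. The instruction has rate at most $I_j+r_{{\rm s},j}+2\tau$.

\emph{Link words.} Before each frame, every leader computes the instructions for those blocks of the \emph{next} frame in which it is the coordinator. It places the instructions for clique $j$ in its link words, in those blocks of the current frame in which it is matched with $j$. It is the coordinator for a fraction $1/G$ of a frame, and it is matched with $j$ for a fraction $b_j$. By Lemma~\ref{lm:balance}, the instructions fit when $\tau$ is small and $n$ is large.

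The coordinators' messages in the first frame and the link words in the last frame are fixed and public. The resulting rate loss is negligible when there are many frames.

\emph{Decoding.} The following steps are carried out for each block.
\begin{enumerate}
\item From the channel outputs alone, every terminal decodes $v_0$, then the $v_j$, and then the dither messages. It subtracts the upper layer and obtains the outputs $Y$.
\item Every follower decodes its leader's link word, as in Lemma~\ref{lm:link}.
\item After step 1 of the next frame, the receiver recomputes the instructions of that frame, and hence the link words of the current one. It then decodes the new messages of the leaders, followed by those of the followers.
\end{enumerate}

\emph{Error probability.} Consider the ideal system in which the active cliques always send $u_j(v_0,v_j)$. The link words of a frame depend only on the messages and codebooks of the next frame. They are therefore independent of the current codebooks and noise. In each block the transmitted supersymbols are then independent, with the joint law used to define the rates.

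For $v_0'\ne v_0$, the word $\theta(v_0')$ is independent of the outputs of the block. Given $\theta(v_0)$, the words $u_j(v_0,\cdot)$ form independent random codebooks. Fact~\ref{f:mac} therefore applies to each stage of step~1. It applies to step~2 by Lemma~\ref{lm:link}, and to step~3 by the definition of $r_{\rm l}$ and $r_{\rm f}$ and symmetry. The actual system agrees with the ideal one until a selection or a decoding step fails. The number of such steps does not depend on $n$, so the error probability tends to zero.

\emph{The output law.} Let $\mu_t$ be the mean of the input sum in the ideal system, given $A$, rounded to an integer vector. In that system the second moment matrix of $Z_t-\mu_t$ is
\begin{equation}
\alpha^2\Sigma+O(k+\nu^2)=\alpha^2(\Sigma+o(1)).
\end{equation}
By~\eqref{eq:maxent} and~\eqref{eq:alpha}, $\bH(Z_t-\mu_t)\le R+h+\epsilon/2+o(1)$. By Lemma~\ref{lm:entropy}, $\bH(Z_t-\mu_t)\ge H(V)\ge\frac12\ln\det(2\pi e\alpha^2\Sigma)-1$. Since $\det\Sigma\ge\Delta/2$, this law is regular with a constant that depends only on $\cX$.

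The actual input sum differs from the ideal one with probability tending to zero, and it lies in a finite set. By~\eqref{eq:Hbar}, entropy and second moment are continuous in its law, so the same bounds hold with arbitrarily small changes. Finally, a code can be padded to any large length with publicly drawn inputs of the same law. This proves Lemma~\ref{lm:tier}.

\subsection{Rates on different scales}

We now prove Theorem~\ref{th:main}(b). If it fails, there is a sequence of counterexamples, with $L$ and $\epsilon$ fixed, whose total rates tend to infinity. Pass to a subsequence in which the number of classes is constant and $a(\cC)/a(\cC')$ converges in $[0,\infty]$ for every two classes $\cC,\cC'$.

Merge the classes whose ratio has a finite positive limit into \emph{tiers} $\cS_1,\cS_2,\ldots$, ordered so that $a(\cS_s)/a(\cS_{s+1})\to0$. There are at most $L$ tiers, and the rate of each tends to infinity. Every rate in a class $\cC$ is within a factor $L$ of $(R(\cC)/a(\cC))^2$. So along the subsequence, the rates within a tier differ by a bounded factor $\Lambda$. With $\cS_{\le s}=\cS_1\cup\cdots\cup\cS_s$, the hypothesis gives
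\begin{equation}\label{eq:prefix}
R(\cS_{\le s})+h\le d\ln a(\cS_s)+c-\epsilon+o(1).
\end{equation}

Put $\epsilon'=\epsilon/(4L)$ and fix an instance far enough along the subsequence. By induction on $s$ we construct codes for $\cS_{\le s}$, with the desired rates and two further properties.
\begin{enumerate}
\item The messages are divided into long pieces, each of which is decoded with arbitrarily small error probability.
\item At every time, the output minus a public integer offset is $(L_0+1)$-regular, with $\bH$ at most $h+R(\cS_{\le s})+2s\epsilon'$.
\end{enumerate}
For $s=1$ this is Lemma~\ref{lm:tier} with $\epsilon'$ in place of $\epsilon$.

Suppose that we have such a code of length $n_1$. Run $n_2$ independent copies of it in $n_1$ rounds, where round $t$ contains the $t$-th symbol of every copy. After the offsets are removed, the outputs within a round are independent and identically distributed. They serve as the noise for tier $s+1$. By the second property and~\eqref{eq:prefix}, this noise and the rates of $\cS_{s+1}$ satisfy~\eqref{eq:hyp} with $\epsilon'$. In each round, tier $s+1$ superimposes an independent code of length $n_2$ from Lemma~\ref{lm:tier}.

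After the round, every terminal decodes that code from the feedback, reconstructs its inputs and subtracts them. This gives the lower tiers the feedback they need for the next round. As $n_2\to\infty$ with $n_1$ fixed, the probability that any subtraction is wrong tends to zero, which gives the first property. The second follows from Lemma~\ref{lm:tier} and the continuity noted at the end of Section~\ref{sec:bm}.

We end with a code for all users, of some length $n$. By Fano's inequality applied to each piece, $\frac1nH(W^1,\ldots,W^K|Z_{1:n})$ is arbitrarily small for some value of the common randomness. Regard this code as one use of a MAC without feedback, with inputs $W^i$ and output $Z_{1:n}$. Fact~\ref{f:mac} shows that rates arbitrarily close to $(R_1,\ldots,R_K)$ are achievable. The set of achievable vectors is closed, so the instance is not a counterexample. This completes the proof of Theorem~\ref{th:main}.

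We close with a comment on why the two bounds meet. The converse allows each user to disclose information about its input only at its own rate, as in~\eqref{eq:db}. In the scheme, a user introduces its message in the lower layer, where the group sum discloses little about it individually. By~\eqref{eq:rho} and~\eqref{eq:Ij}, it then spends almost its whole allowance on correlation with $\Theta$. Its contribution to the amplitude is thus proportional to $\sqrt{R_i}$, and these contributions add coherently to give the quantity $a(\cS)$.

\begin{thebibliography}{99}
\bibitem{AnPr20} A.~Anastasopoulos and S.~Pradhan, ``Decentralized sequential active hypothesis testing and the MAC feedback capacity,'' arXiv:2001.03807, 2020.
\bibitem{Kr98} G.~Kramer, ``Directed information for channels with feedback,'' Ph.D. dissertation, ETH Z\"urich, 1998.
\bibitem{Va22} D.~Vasal, ``A dynamic program to achieve capacity of multiple access channel with noiseless feedback,'' arXiv:2202.02320, 2022.
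\bibitem{GaWo75} N.~T. Gaarder and J.~K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{CoLe81} T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{Wi82} F.~M.~J. Willems, ``The feedback capacity region of a class of discrete memoryless multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{VePr11} R.~Venkataramanan and S.~S. Pradhan, ``A new achievable rate region for the discrete memoryless multiple-access channel with noiseless feedback,'' arXiv:0901.1892, 2009.
\bibitem{Oz84} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\bibitem{Kr02} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
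\bibitem{SuGaKr20} E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1811.09525.
\bibitem{Kr21} G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.
\bibitem{ChWe79} S.-C. Chang and E.~J. Weldon, ``Coding for $T$-user multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{ChWo81} S.-C. Chang and J.~K. Wolf, ``On the $T$-user $M$-frequency noiseless multiple-access channel with and without intensity information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{HeWi89} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.
\bibitem{KrGa06} G.~Kramer and M.~Gastpar, ``Dependence balance and the Gaussian multiaccess channel with feedback,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2006.
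\bibitem{ErRe63} P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~8, 1963.
\bibitem{NaGa07} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{HJMR10} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{SaKr16} S.~Saeedi~Bidokhti and G.~Kramer, ``Capacity bounds for diamond networks with an orthogonal broadcast component,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{ElKi11} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{BhRa76} R.~N. Bhattacharya and R.~Ranga~Rao, \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\end{thebibliography}
\end{document}
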